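# A sufficientness postulate for the hierarchical Pitman–Yor process, without latent variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sufficientness postulate identifies a prior from the features of the sample on which its predictions may depend. Bacallado, Battiston, Favaro and Trippa left open whether the hierarchical Pitman–Yor process admits such a postulate in terms of observable quantities. We show that it does, for any fixed number $r\ge2$ of populations and without assuming a hierarchy. We consider discrete multivariate species sampling models in which every population has infinitely many species and every partition of a finite sample has positive probability. A species seen exactly once is a local or a foreign singleton, according to whether or not it was seen in the population about to be sampled. We postulate that the odds of a foreign singleton against a new species depend only on the sample sizes and the total number of observed species. We also postulate that a local singleton is more probable than a foreign one, by a positive amount depending only on the same statistics. Within this class, the two postulates hold if and only if the prior is a hierarchical Pitman–Yor process. A characterization of the hierarchical Dirichlet process follows.

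*Key words and phrases:* Bayesian nonparametrics, Chinese restaurant franchise, Gibbs-type priors, hierarchical Pitman–Yor process, partial exchangeability, predictive probabilities, sufficientness postulate.

## 1. INTRODUCTION

Bayesian inference for several populations that share species starts from a vector of discrete random probability measures

$$P_j=\sum_{i\ge1}p_{j,i}\,\delta_{X_i^*},\qquad j=1,\dots,r .$$

The weights are nonnegative, satisfy $\sum_i p_{j,i}=1$ almost surely, and otherwise have an arbitrary joint law. The labels $X_i^*$ are independent of the weights and are i.i.d. from a nonatomic distribution $\nu_0$. Given $(P_1,\dots,P_r)$, the observations $X_{j,1},X_{j,2},\dots$ are i.i.d. from $P_j$, independently across populations. We call this a *discrete multivariate species sampling model*. It is the proper case of the framework of Franzolini et al. [8], which contains hierarchical, nested and additive constructions.

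A sample of sizes $\mathbf n=(n_1,\dots,n_r)$ contains some number $k$ of distinct species. Each has a frequency vector $a_i\in\mathbb N_0^r\setminus\{0\}$ listing its counts in the $r$ populations. The probability of a given partition of the sample into species is a symmetric function $p(a_1,\dots,a_k)$. Writing $e_j$ for the $j$th unit vector, it satisfies

$$p(a_1,\dots,a_k)=p(a_1,\dots,a_k,e_j)+\sum_{i=1}^k p(a_1,\dots,a_i+e_j,\dots,a_k).\tag{1}$$

Dividing the terms on the right by the left side gives the predictive probabilities for population $j$. Together with $\nu_0$, the function $p$ determines the prior.

For one population, there is a long tradition of choosing the prior by restricting what the predictive probabilities depend on. Johnson [10] obtained the symmetric Dirichlet distribution in this way; see Zabell [18]. Regazzini [13] and Lo [11] obtained the Dirichlet process, and Zabell [19] the two parameter Poisson–Dirichlet, or Pitman–Yor, process. Bacallado et al. [1] let the probability of a new species depend on $(n,k)$, and that of an observed species on $(n,k)$ and its frequency. They arrived at the Gibbs-type priors of Gnedin and Pitman [9]; see also De Blasi et al. [7]. Later postulates concern feature models (Camerlenghi and Favaro [4], Beraha et al. [3]) and measure-valued Pólya sequences (Sariev and Savov [14]).

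For several populations, the standard priors are the hierarchical Dirichlet process of Teh et al. [17] and the hierarchical Pitman–Yor process of Teh [15]. Bacallado et al. [1, Section 4] proposed a postulate for the former, within models already assumed to be hierarchical. They left the latter open and identified two obstacles. Its prediction rule is expressed through latent clusters, or tables, so applying Zabell's postulate to each layer does not give a condition on observables. Moreover, the hierarchy itself has no evident subjective justification.

In this paper we remove both obstacles. A *singleton* is a species observed exactly once in the pooled sample. For the next observation from population $j$, let

- $g_j$ be the probability of a species absent from the pooled sample;
- $f_{j,l}$ be the probability of a specified singleton that was observed in population $l$.

Assume that $r\ge2$, that $p>0$, and that each population has infinitely many species. We prove that the prior is a hierarchical Pitman–Yor process if and only if, for $l\ne j$, the ratio $f_{j,l}/g_j$ and the difference $f_{j,j}-f_{j,l}$ are positive functions of $j$, $\mathbf n$ and $k$ alone. The common base measure, the conditional independence of the populations and the tables are all conclusions.

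The dependence allowed here is that of the Gibbs-type postulate of [1]. For one population, that postulate leaves an infinite-dimensional family of priors. Our postulates leave $2r+2$ parameters. Table 1 compares the results.

TABLE 1. *Sufficientness postulates, each under its nondegeneracy assumptions. For $r=1$, $g$ is the probability of a new species and $f_i$ that of a species seen $n_i$ times.*

| Prior | Populations | Postulate |
|---|---|---|
| Dirichlet | $r=1$ | $g=g(n)$, $\ f_i=f(n,n_i)$ |
| Pitman–Yor | $r=1$ | $g=g(n,k)$, $\ f_i=f(n,n_i)$ |
| Gibbs-type | $r=1$ | $g=g(n,k)$, $\ f_i=f(n,k,n_i)$ |
| Hierarchical Pitman–Yor | $r\ge2$ | $f_{j,l}/g_j=b_j(\mathbf n,k)$, $\ f_{j,j}-f_{j,l}=c_j(\mathbf n,k)>0$ |

Section 2 recalls the facts that we use. Section 3 states the characterization, discusses its assumptions and specializes it to the hierarchical Dirichlet process. Section 4 discusses consequences and open questions. Complete proofs follow as supplementary material.

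## 2. A BRIEF REVIEW OF GIBBS-TYPE AND HIERARCHICAL PITMAN–YOR PRIORS

Write $(x)_n=x(x+1)\cdots(x+n-1)$, and let $|a|$ be the sum of the coordinates of a vector $a$. An exchangeable partition of $\mathbb N$ is of Gibbs type $\alpha<1$ if each partition $\pi$ of $\{1,\dots,n\}$ into $k$ blocks has probability $V_{n,k}\prod_{B\in\pi}(1-\alpha)_{\#B-1}$, for some weights $V_{n,k}$. We need the following consequence of Gnedin and Pitman [9, Section 4.1 and Theorem 12].

**(GP)** *A Gibbs partition of type $\alpha<0$ almost surely either has finitely many blocks or consists only of singletons.*

For $0\le\alpha<1$ and $\theta>-\alpha$, the Pitman–Yor process $\mathrm{PY}(\alpha,\theta,\nu_0)$ induces the Gibbs partition with probabilities

$$\Phi_{\alpha,\theta}(\pi)=\frac{\prod_{i=1}^{k-1}(\theta+i\alpha)}{\prod_{i=1}^{n-1}(\theta+i)}\prod_{B\in\pi}(1-\alpha)_{\#B-1}.\tag{2}$$

It has infinitely many blocks almost surely; see Pitman [12]. The hierarchical Pitman–Yor process is defined by

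$$P_j\mid P\overset{\rm ind}{\sim}\mathrm{PY}(\alpha_j,\theta_j,P),\qquad P\sim\mathrm{PY}(\alpha,\gamma,\nu_0),\tag{3}$$

where $\alpha,\alpha_j\in[0,1)$, $\gamma>-\alpha$ and $\theta_j>-\alpha_j$. The case $\alpha=\alpha_1=\dots=\alpha_r=0$ is the hierarchical Dirichlet process.

Samples from (3) are described by the Chinese restaurant franchise; see Teh and Jordan [16], Camerlenghi et al. [5] and Bassetti et al. [2]. A *seating* consists, for each $j$, of a partition $\pi_j$ of the individuals from population $j$ into tables, with a single species at each table. It induces a partition $\pi_0$ of the set of all tables according to species. Then

$$p(a_1,\dots,a_k)=\sum_{\text{seatings}}\Phi_{\alpha,\gamma}(\pi_0)\prod_{j=1}^r\Phi_{\alpha_j,\theta_j}(\pi_j).\tag{4}$$

Given a seating with $t_j$ tables in population $j$, put

$$R_j=\frac{\theta_j+\alpha_jt_j}{\theta_j+n_j}\cdot\frac1{\gamma+|t|},$$

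where the first factor is $1$ if $n_j=0$. A singleton occupies exactly one table. Hence, with $\bar R_j$ the posterior mean of $R_j$ and $l\neq j$,

$$g_j=(\gamma+\alpha k)\bar R_j,\qquad f_{j,l}=(1-\alpha)\bar R_j,\qquad f_{j,j}=(1-\alpha)\bar R_j+\frac{1-\alpha_j}{\theta_j+n_j}.\tag{5}$$

In general $\bar R_j$ depends on all the frequency vectors. It cancels, however, from one ratio and one difference.

## 3. SUFFICIENTNESS POSTULATES FOR HIERARCHICAL PRIORS

Our main result is that these two cancellations identify the model.

**THEOREM 1.** *Let $r\ge2$. A discrete multivariate species sampling model is a hierarchical Pitman–Yor process (3) if and only if the following conditions hold for some functions $b_j$ and $c_j$.*

*A0) Each $P_j$ has infinitely many atoms almost surely.*

*A1) Every partition of every finite sample has positive probability.*

*A2) $f_{j,l}/g_j=b_j(\mathbf n,k)$, for all $l\ne j$ and all samples with a singleton from population $l$.*

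*A3) $f_{j,j}-f_{j,l}=c_j(\mathbf n,k)>0$, for all $l\neq j$ and all samples with a singleton from population $j$ and one from population $l$.*

*In that case, on these samples,*

$$b_j(\mathbf n,k)=\frac{1-\alpha}{\gamma+\alpha k},\qquad c_j(\mathbf n,k)=\frac{1-\alpha_j}{\theta_j+n_j}.\tag{6}$$

No functional form is assumed for $b_j$ or $c_j$. Nothing is postulated about the probability of a species seen more than once, and the populations need not be exchangeable or belong to a larger family.

That (3) satisfies A0)–A3) and (6) is immediate from Section 2. The proof of the converse has four steps.

i) Performing two updates in either order shows that $b_j$ and $c_j$ are ratios of a single array $V(\mathbf n,k)$. This use of exchangeability is classical; see Zabell [18, 19].

ii) After division by $V$, the postulates say that $p$ annihilates the multiples of certain polynomials. The sum in (1) is a derivation, and Leibniz's rule then yields second-order difference equations for $1/b_j$ and $1/c_j$.

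iii) These equations have two kinds of solution. The first leads to a Gibbs partition of negative type, which A0) excludes. The second is (6), for samples with enough species.

iv) Induction on the frequency of a species produces the sum over seatings in (4). Summability of the probabilities gives the range of the parameters.

The side conditions in Theorem 1 cannot be omitted.

*Condition A0).* Let the populations share a finite number of species, drawn from a law with unbounded support. Given this number, let their weights be independent and symmetric Dirichlet with parameters $\rho_j$. This includes the vector of finite Dirichlet processes of Colombi et al. [6]. Here $p$ has the form $V(\mathbf n,k)\prod_{i,j}(\rho_j)_{a_{ij}}$, and A1)–A3) hold.

*Condition A1).* Independent Pitman–Yor processes with base $\nu_0$ satisfy A0), A2) and A3) on all samples of positive probability, with $b_j=0$.

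*Positivity of $c_j$.* Let $P_1=\dots=P_r$ be a discrete Gibbs-type random probability measure with infinitely many atoms. Then all the conditions hold, except that $c_j=0$.

The Dirichlet case can be recognized in each layer separately.

**COROLLARY 2.** *Under the conditions of Theorem 1:*

*i) $\alpha=0$ if and only if the odds $f_{j,l}/g_j$, $l\ne j$, do not depend on $k$;*

*ii) $\alpha_1=\dots=\alpha_r=0$ if and only if the ratios $g_j/g_l$ depend on the sample only through $(\mathbf n,k)$.*

*Hence A0)–A3) and these two properties characterize the hierarchical Dirichlet process, with population-specific concentration parameters.*

The predictive condition in [1, Proposition 5] holds under any top-level prior when the lower level is Dirichlet with a common concentration parameter. It therefore constrains only the lower level. Corollary 2 identifies both levels.

## 4. DISCUSSION

Under A0) and A1), choosing a hierarchical Pitman–Yor prior amounts to two judgements about the next observation. One concerns the evidence carried by a single sighting in another population. The other concerns the extra evidence carried by a single local sighting. By (6), the first determines $(\alpha,\gamma)$ and the second determines $(\alpha_j,\theta_j)$, so the two layers can be elicited separately.

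The postulates also bear on the question in [1] of how to assess a hierarchical prior. Suppose the sample has $F$ singletons from populations other than $j$. Given that the next observation from $j$ is either new or one of these, it is new with probability

$$\frac{\gamma+\alpha k}{\gamma+\alpha k+(1-\alpha)F}.$$

This can be compared with data without imputing tables. By Theorem 1, every other discrete model satisfying A0) and A1) violates A2) or A3) at some finite sample.

Three questions remain open. The theorem concerns exact identities, and we have no stability version of it. We have not classified the models that satisfy A1)–A3) without A0). Finally, in hierarchies with more than two levels the cancellation in (5) does not isolate the intermediate layers, so further postulates would be needed.

## SUPPLEMENTARY MATERIAL

Sections S1–S7 assume A0)–A3) and prove that the model is (3). Section S8 proves Corollary 2.

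### S1. Notation and rescaling

Attach an indeterminate $z_a$ to each $a\in\mathbb N_0^r\setminus\{0\}$. Abbreviate $z_j=z_{e_j}$, $z_{jl}=z_{e_j+e_l}$ and $z^t=\prod_jz_j^{t_j}$. Record a sample as the monomial $m=z_{a_1}\cdots z_{a_k}$, and extend $p$ linearly to polynomials. If $D_j$ is the derivation with $D_jz_a=z_{a+e_j}$, then (1) reads

$$p(m)=p(D_jm)+p(z_jm).$$

The *class* of $m$ is $s(m)=(\mathbf n,k)$, and its *excess* is $d=|\mathbf n|-k$. The class of $z^t$ is denoted by $[t]=(t,|t|)$. Put

$$u_0=(\mathbf 0,-1),\qquad u_j=(e_j,0),\qquad v_j=u_j-u_0=(e_j,1).$$

The vectors $u_0,\dots,u_r$ form a basis, and each raises the excess by one. For $\mu\in\{0,\dots,r\}$ let $\Delta_\mu F(s)=F(s+u_\mu)-F(s)$. Inequalities between vectors are coordinatewise. A scalar compared with, or added to, a vector stands for the constant vector.

Call $m$ *$h$-rich* if it is divisible by $(z_1\cdots z_r)^h$. Define

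$$\mathcal S_h=\{(\mathbf n,k):\mathbf n\ge h,\ rh<k\le|\mathbf n|\},\qquad \mathcal S=\{(\mathbf n,k):\mathbf n\ge3,\ 2r<k\le|\mathbf n|\}\subset\mathcal S_2 .$$

Every class in $\mathcal S_h$ contains an $h$-rich monomial.

For a pair $j\ne l$, which we suppress from the notation, let

$$Z_0=z_{jl}-z_jz_l,\qquad Z_j=z_{jj}z_l-z_jz_{jl}-z_jz_l,\qquad E=z_{jj}-z_j^2-z_j .$$

Direct expansion gives

$$z_lE=Z_j+z_jZ_0,\qquad D_lE-D_jZ_0=Z_j-Z_0.\tag{7}$$

A *move of type* $\mu\in\{0,j\}$ replaces a factor $z_jz_l$ by $z_jz_l+Z_\mu$. It turns a monomial of class $s$ into a polynomial all of whose monomials have class $s+u_\mu$.

By A3), a move of type $j$ multiplies $p$ by $c_j(s)$. By A2), a move of type $0$ multiplies $p$ by $b_j(s-v_j)$, and also by $b_l(s-v_l)$. For $s\in\mathcal S_1$, condition A1) shows that these last numbers are positive and the same for all indices. Set

$$x_j(s)=1/c_j(s),\qquad x_0(s)=1/b_j(s-v_j).$$

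Let $s\in\mathcal S$. Apply two moves, in either order, to disjoint factors of a $2$-rich monomial of class $s$. This gives

$$x_\mu(s)\,x_{\mu'}(s+u_\mu)=x_{\mu'}(s)\,x_\mu(s+u_{\mu'}).\tag{8}$$

Equivalently, $x_\mu\Delta_\mu x_{\mu'}=x_{\mu'}\Delta_{\mu'}x_\mu$. In particular,

$$\operatorname{sign}\Delta_\mu x_{\mu'}(s)=\operatorname{sign}\Delta_{\mu'}x_\mu(s)\in\{-1,0,1\}.\tag{9}$$

There is a positive function $V$ on $\mathcal S$ with $V(s)/V(s+u_\mu)=x_\mu(s)$ whenever both classes lie in $\mathcal S$. To construct it, first use $x_1,\dots,x_r$ on the orthant $\{\mathbf n\ge3,\ k=2r+1\}$; this is consistent by (8). Then use $x_0$ to extend $V$ to larger $k$. The relations with $\mu\ge1$ persist, by (8) and induction on $k$.

Define $q(m)=p(m)/V(s(m))>0$ and extend it linearly. Moves leave $q$ unchanged, so by (7)

$$q(mZ_0)=q(mZ_j)=q(mz_lE)=0.\tag{10}$$

The consistency relation (1) becomes

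$$q(D_jm)=x_j(s)\,q(m)-x_0(s+v_j)\,q(z_jm),\qquad s=s(m).\tag{11}$$

Since $D_jz^t=\sum_lt_lz^{t-e_l}z_{jl}$, (10) also gives

$$q(mD_jz^t)=t_j\,q(mz^t)+|t|\,q(mz^{t+e_j}),\tag{12}$$

provided some $z_l$ with $l\ne j$ divides $mz^t$. These formulas require the classes involved to lie in $\mathcal S$, which will be so whenever we use them.

### S2. Difference equations

Fix $L=7r+1$. Let $T(s)$ be the set of points $s+u_{\mu_1}+\dots+u_{\mu_i}$ with $0\le i\le L$. In particular,

$$T([t])=\{(\mathbf n,k):\mathbf n\ge t,\ k\le|t|,\ d\le L\}.$$

Put

$$\rho_j(m)=\frac{q(z_jm)}{q(m)}>0,\qquad F_{j,m}(s)=x_j(s)-\rho_j(m)\,x_0(s+v_j).$$

When $m=z^t$ we write $t$ in place of $m$.

**LEMMA 1.** *If $m$ is $(L+3)$-rich and has class $s$, then $F_{j,m}$ agrees on $T(s)$ with a unique affine function $A_{j,m}$, and $F_{j,m}(s+2u_0)>0$. Moreover, for $t\ge L+3$ and $j\neq l$,*

$$A_{j,t}([t])=t_j+|t|\rho_j(t),\tag{13}$$

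$$\rho_l(t)\,\Delta_0A_{j,t+e_l}=\rho_j(t)\,\Delta_0A_{l,t+e_j}+\Delta_jA_{l,t}.\tag{14}$$

*Proof.* Let $i\le L$. Choose disjoint factors of $m$ that admit moves of types $\mu_1,\dots,\mu_i$, and let $m'$ be the remaining factor. For $I\subset\{1,\dots,i\}$, let $m_I$ be the result of making the moves indexed by $I$. Then $q(m_I)=q(m)$ and $q(z_jm_I)=q(z_jm)$. Thus (11) gives

$$q(D_jm_I)=q(m)\,F_{j,m}\Big(s+\sum_{\iota\in I}u_{\mu_\iota}\Big).$$

Two moves of type $0$ produce a monomial, and so $F_{j,m}(s+2u_0)>0$. The alternating sum over $I$ gives

$$q\big(D_j(m'Z_{\mu_1}\cdots Z_{\mu_i})\big)=q(m)\,\Delta_{\mu_1}\cdots\Delta_{\mu_i}F_{j,m}(s).\tag{15}$$

If $i\ge2$, each term in the Leibniz expansion of the left side keeps a factor $Z_\mu$, and vanishes by (10). So all differences of $F_{j,m}$ of orders $2,\dots,L$ vanish at $s$. By Newton's forward formula, $F_{j,m}$ is affine on $T(s)$.

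Equation (13) follows from (11) and (12).

For (14), take $m'=z^{t-e_j}$. Every monomial of $D_lm'$ is divisible by $z_l$. Hence (7) and (10) give $q(D_j(m'Z_0))=q(D_l(m'E))$. By (15), the left side equals $q(z^{t+e_l})\Delta_0A_{j,t+e_l}$.

On the right side, $m'z_{jj}$ has class $[t]+u_j=[t+e_j]+u_0$. Also $q(m'z_{jj})=q(z^{t+e_j})+q(z^t)$, and the same holds with an extra factor $z_l$. Applying (11) to the three monomials of $m'E$ yields

$$q(D_l(m'E))=q(z^{t+e_j})\,\Delta_0A_{l,t+e_j}+q(z^t)\,\Delta_jA_{l,t}.$$

Division by $q(z^t)$ gives (14). ∎

### S3. A dichotomy

From now on, $h=L+6$.

**LEMMA 2.** *One of the following holds.*

*(a) Each $\rho_j(t)$ is constant on $\{t\ge h\}$.*

*(b) There are $\alpha,\alpha_j\in[0,1)$ and real numbers $\gamma,\theta_j$ such that, with*

$$\xi_j(n)=\frac{\theta_j+n}{1-\alpha_j},\qquad \xi_0(k+1)=\frac{\gamma+\alpha k}{1-\alpha},$$

*one has, for all $t\ge h$,*

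$$A_{j,t}(\mathbf n,k)=\xi_j(n_j)-\rho_j(t)\,\xi_0(k+1),\qquad \rho_j(t)=\frac{1-\alpha}{1-\alpha_j}\cdot\frac{\theta_j+\alpha_jt_j}{\gamma+|t|}.\tag{16}$$

*Moreover, $\gamma+\alpha i>0$ and $\theta_j+\alpha_ji>0$ for all large $i$.*

*Proof.* Call $t$ *regular* if $\rho_j(t+e_i)\ne\rho_j(t)$ for some $i,j$. If no $t\ge h$ is regular, (a) holds. Otherwise fix a regular $t\ge h$ and such indices $i,j$. Let $B_R=\{t':\|t'-t\|_\infty\le R\}$.

*Step 1: a local representation.* The set

$$W=\{(\mathbf n,k):\mathbf n\ge t+3,\ k\le|t|-3r,\ d\le L\}$$

is contained in $T([t'])$ for every $t'\in B_3$. Subtracting $F_{j,t+e_i}$ from $F_{j,t}$ shows that $x_0$ agrees on $W+v_j$ with an affine function $\xi_0$.

Let $W'=W\cap\{\mathbf n\ge t+4\}$. This set consists of the point $s_1=(t+4,|t|-3r)$, which has excess $7r$, and the $r+1$ points $s_1+u_\mu$. It is therefore an affine basis. Both $W'$ and all its translates $W'+v_l$ are contained in $W+v_j$.

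Let $\xi_l$ be the affine function that equals $x_l$ on $W'$. Then

$$A_{l,t'}=\xi_l-\rho_l(t')\,\xi_0(\cdot+v_l)\qquad\text{for all }l\text{ and all }t'\in B_3,\tag{17}$$

because both sides are affine and agree on $W'$. By (9) at $s_1$, the constants $\Delta_\mu\xi_{\mu'}$ and $\Delta_{\mu'}\xi_\mu$ have the same sign.

*Step 2: separation of variables.* Write $\eta_l=\Delta_0\xi_l$ and $\eta_l'=\Delta_l\xi_0$. Substitute (17) into (14), and use $\rho_l(t')\rho_j(t'+e_l)=\rho_j(t')\rho_l(t'+e_j)$. For $t'\in B_2$ and $l\ne j$ we obtain

$$\begin{aligned}(\eta_j+\eta_j')\rho_l(t')-\eta_l\rho_j(t')&=\Delta_j\xi_l,\\ (\eta_l+\eta_l')\rho_j(t')-\eta_j\rho_l(t')&=\Delta_l\xi_j.\end{aligned}\tag{18}$$

The same equations hold for every pair of distinct indices.

The points $t$ and $t+e_i$ give two solutions of (18) with different values of $\rho_j$. So the determinant vanishes: $(\eta_j+\eta_j')(\eta_l+\eta_l')=\eta_j\eta_l$. Since each $\eta$ has the sign of the corresponding $\eta'$, this forces $\eta_j\eta_l=0$. If $\eta_j=0$, the first equation at the two points gives $\eta_l=0$. Thus $\eta_l=\eta'_l=0$ in either case.

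Now $\Delta_j\xi_l=(\eta_j+\eta_j')\rho_l(t)$ and $\Delta_l\xi_j=-\eta_j\rho_l(t)$. These have the same sign, so $\eta_j=\eta_j'=0$. Hence all the $\eta$'s and $\eta'$'s vanish. Then (18), for all pairs, shows that all the remaining cross differences vanish. So $\xi_0$ depends only on $k$, and each $\xi_l$ only on $n_l$.

*Step 3: regularity spreads.* Put $G(k)=\xi_0(k+1)+k$ and $N_l(n)=\xi_l(n)-n$. By (13) and (17),

$$\rho_l(t')\,G(|t'|)=N_l(t'_l),\qquad t'\in B_3.\tag{19}$$

Suppose $G(|t'|)=0$ for some $t'\in B_2$. Using (19) at $t'$ and at $t'+e_1-e_2$ gives $N_1\equiv0$, and then $G\equiv0$. This is impossible, because $\xi_0=x_0>0$ on $W'$. So $G(|t'|)\ne0$ on $B_2$.

Suppose some $t''\in B_1$ is not regular. The affine function $t'\mapsto N_j(t'_j)-\rho_j(t'')G(|t'|)$ then vanishes at $t'',t''+e_1,\dots,t''+e_r$, and hence everywhere. This makes $\rho_j$ constant on $B_2$, a contradiction. Therefore all points of $B_1$ are regular, and by iteration so are all $t\ge h$.

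Equation (17), taken at two points where one of the $\rho_l$ differs, determines $\xi_0$ and then every $\xi_l$. So neighbouring regular points yield the same functions $\xi_\mu$. Consequently (17) and (19) hold for all $t'\ge h$ with the same functions, and $G(|t'|)\neq0$.

*Step 4: the slopes.* As $t$ varies, Step 1 shows that $\xi_0(k)>0$ for arbitrarily large $k$. So $\xi_0$ has nonnegative slope and is eventually positive. By (19), each $N_l$ is eventually positive, and $\xi_l$ has slope at least one. Write the slopes as $\alpha/(1-\alpha)$ and $1/(1-\alpha_l)$. Then (17) and (19) become (16). ∎

### S4. The constant case is impossible

**LEMMA 3.** *Alternative (a) of Lemma 2 cannot occur.*

*Proof.* Suppose $\rho_j(t)=\rho_j$ for all $t\ge h$. Then $F_j=F_{j,t}$ does not depend on $t$. The sets $T([t])$ and $T([t+e_i])$ share an affine basis, so $A_j=A_{j,t}$ does not depend on $t$ either. By (13),

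$$A_j(\mathbf n,k)=n_j+\rho_jk+\delta_j(|\mathbf n|-k)$$

for some constant $\delta_j$. Equation (14) gives $\rho_l\delta_j=(1+\rho_j)\delta_l$ and $\rho_j\delta_l=(1+\rho_l)\delta_j$. Hence all $\delta_j$ vanish.

*Step 1: a product form.* Put $\rho=\rho_1$ and $\omega=(z_1\cdots z_r)^h$. Let $m$ range over the monomials in $z_{e_1},z_{2e_1},\dots$, and let $N$ and $k$ be the numbers of individuals and species in $m$. Let $w$ be the multiplicative linear functional with $w(z_{ie_1})=(\rho)_i$. Then $w(D_1m)=(N+\rho k)w(m)$. We claim that

$$\varphi(m):=q(\omega m)-q(\omega)w(m)=0.$$

This holds at excess $0$. Assume it holds up to excess $d$. For such $m$ we have $\rho_1(\omega m)=\rho$, so Lemma 1 gives $\Delta_0^2F_1(s(\omega m))=0$. We know that $F_1=A_1$ at the classes $s(\omega m)$ of excess $0$ and $1$. It follows that $F_1=A_1$ at all such classes up to excess $d$.

For $m$ of excess $d$, equations (11) and (12) therefore give

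$$q(D_1(\omega m))=\big(h+N+\rho(rh+k)\big)q(\omega m),\qquad q(mD_1\omega)=(h+\rho rh)\,q(\omega m).$$

Subtracting, we find $\varphi(D_1m)=0$.

Now consider monomials of excess $d+1$. By (10) and the identity $(\rho)_2=\rho^2+\rho$, the functional $\varphi$ vanishes on those divisible by $z_{2e_1}$. Suppose it vanishes on those divisible by $z_{ie_1}$, for some $i\ge2$. The identity

$$m'z_{(i+1)e_1}=D_1(m'z_{ie_1})-z_{ie_1}D_1m'$$

shows that it vanishes on those divisible by $z_{(i+1)e_1}$. This proves the claim. Thus $p(\omega m)/w(m)$ depends only on $(N,k)$.

*Step 2: the contradiction.* Let $\Omega$ be the event that the first $h$ observations from each population form $rh$ distinct species. It has positive probability by A1). Let $Y$ be the $P_1$-mass outside these species, so that $Y>0$ by A0).

The later observations from population $1$ that fall outside these species induce an exchangeable partition $\Pi'$. By A0) and discreteness, $\Pi'$ has infinitely many blocks and no singletons. For a partition $\pi$ of $\{1,\dots,N\}$ with monomial $m_\pi$,

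$$p(\omega m_\pi)=\mathbb E\big[1_\Omega Y^N1\{\Pi'_N=\pi\}\big].$$

Let $\pi$ and $\pi'$ be two such partitions with the same number $k$ of blocks, and put

$$\chi=\frac{1\{\Pi'_N=\pi\}}{w(m_\pi)}-\frac{1\{\Pi'_N=\pi'\}}{w(m_{\pi'})}.$$

Adding one element multiplies the weight $w$ by $\rho$ if it forms a new block. The multipliers for joining the old blocks sum to $N+\rho k$. Summing over all extensions of $\pi$ and $\pi'$, we deduce from Step 1 that $\mathbb E[1_\Omega Y^{N'}\chi]=0$ for every $N'\ge N$.

The signed measure $\mathbb E[1_\Omega Y^N\chi;\,Y\in\cdot\,]$ on $[0,1]$ thus has zero moments, and so it vanishes. Since $Y>0$, we get $\mathbb E[1_\Omega\chi]=0$. As $(\rho)_i=\rho(1+\rho)_{i-1}$, this says that $\Pi'$, given $\Omega$, is of Gibbs type $-\rho<0$. That contradicts (GP). ∎

### S5. Samples with arbitrary frequencies

We now know that alternative (b) holds. Fix $H>h$ with $\gamma+\alpha H>0$ and $\theta_j+\alpha_jH>0$ for all $j$.

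**LEMMA 4.** *If $s=(\mathbf n,k)\in\mathcal S_H$ has positive excess, then*

$$x_j(s)=\xi_j(n_j),\qquad x_0(s+v_j)=\xi_0(k+1).\tag{20}$$

*For every monomial $m$ of class $(\mathbf n,k)\in\mathcal S_H$,*

$$q(D_jm)=\xi_j(n_j)\,q(m)-\xi_0(k+1)\,q(z_jm).\tag{21}$$

*Proof.* We prove (20) by induction on the excess $d$. Suppose $1\le d\le L$, and take $l\neq j$. Then $s$ lies in both $T([\mathbf n])$ and $T([\mathbf n-e_l])$. By (16), the equation

$$x_j(s)-\rho\,x_0(s+v_j)=\xi_j(n_j)-\rho\,\xi_0(k+1)$$

holds for the two distinct values $\rho=\rho_j(\mathbf n)$ and $\rho=\rho_j(\mathbf n-e_l)$. This gives (20).

Now let $d>L$. Since $|\mathbf n|>rH$, some $n_l$ exceeds $H$. The induction hypothesis at $(\mathbf n-e_l,k)$ gives $x_0(s-u_0)=\xi_0(k+1)$. At $s-u_0$ it gives $x_j(s-u_0)=\xi_j(n_j)$. Hence (8), applied at $s-u_0$, shows that for some $\tau$,

$$x_j(s)=\tau\,\xi_j(n_j),\qquad x_0(s+v_j)=\tau\,\xi_0(k+1).$$

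Take an $H$-rich monomial $m$ of class $s-2u_0$. Let $F^*$ be the affine function obtained from $F_{j,m}$ on replacing $x_j,x_0$ by $\xi_j,\xi_0$. The functions $F^*$ and $F_{j,m}$ agree at $s-2u_0$ and $s-u_0$. By Lemma 1 they also agree at $s$, where their value is positive. But $F_{j,m}(s)=\tau F^*(s)$, so $\tau=1$.

Equation (21) follows from (11) and (20) at positive excess, and from (11) and (16) at excess zero. ∎

Next we remove the need for a foreign singleton in (10) and (12).

**LEMMA 5.** *If $s(m)\in\mathcal S_H$, then $q(mE)=0$. Consequently (12) holds for such $m$ and every $t$.*

*Proof.* Let $s(m)=(\mathbf n,k)$ and $l\ne j$, and let $\lambda=\alpha/(1-\alpha)$ be the slope of $\xi_0$. Applying (21) to the two monomials of $mZ_0$, and using (10), gives $q(mD_jZ_0)=\lambda q(mz_j^2z_l)$. By (7) and (10), it follows that

$$q(mD_lE)=\lambda q(mz_j^2z_l).$$

Applying (21), for population $l$, to the three monomials of $mE$ gives

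$$q(D_l(mE))=\xi_l(n_l)\,q(mE)+\lambda q(mz_j^2z_l).$$

Therefore $q(E\,D_lm)=\xi_l(n_l)\,q(mE)$. By iteration,

$$q(mE)=\frac{q(E\,D_l^Nm)}{\prod_{i=0}^{N-1}\xi_l(n_l+i)}.$$

Let $y$ be one of $z_{jj},z_j^2,z_j$. By the definition of $V$,

$$q(yD_l^Nm)=\frac{p(yD_l^Nm)}{V(s(ym))}\prod_{i=0}^{N-1}x_l\big(s(ym)+iu_l\big).$$

By (20), the factors with $i\ge1$ equal $\xi_l(n_l+i)$. Also $p(yD_l^Nm)\le p(D_l^Nm)$. Hence $|q(mE)|\le C\,p(D_l^Nm)$, with $C$ independent of $N$.

Now $p(D_l^Nm)$ is the probability of a given initial partition followed by $N$ observations from population $l$ containing no new species. By A0), it tends to zero. ∎

### S6. Recovering the tables

Let $S_j(n,i)$ be the sum of $\prod_{B\in\pi}(1-\alpha_j)_{\#B-1}$ over the partitions $\pi$ of $\{1,\dots,n\}$ into $i$ blocks, with $S_j(0,0)=1$. These generalized Stirling numbers satisfy

$$S_j(n+1,i)=(n-\alpha_ji)S_j(n,i)+S_j(n,i-1).$$

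For nonzero $a,t\in\mathbb N_0^r$ put

$$C(a,t)=\frac{(1-\alpha)_{|t|-1}}{(1-\alpha)^{|t|-1}}\prod_{j=1}^r\frac{S_j(a_j,t_j)}{(1-\alpha_j)^{a_j-t_j}}.$$

**LEMMA 6.** *If $s(m)\in\mathcal S_H$, then $q(mz_a)=\sum_tC(a,t)\,q(mz^t)$ for every $a\ne0$.*

*Proof.* The case $|a|=1$ is trivial. Assume the statement for $a$, and let $Q=z_a-\sum_tC(a,t)z^t$. The set $\mathcal S_H$ is closed under adding $u_j$ and $v_j$. Hence $q(mQ)=q(z_jmQ)=q(Q\,D_jm)=0$.

Applying (21) to the monomials of $mQ$, we get

$$q(mD_jQ)=\sum_tC(a,t)\left[\frac{a_j-t_j}{1-\alpha_j}\,q(mz^t)+\frac{\alpha(|t|-1)}{1-\alpha}\,q(mz^{t+e_j})\right].$$

Add $\sum_tC(a,t)\,q(mD_jz^t)$ to both sides and use (12), as Lemma 5 permits. This gives

$$q(mz_{a+e_j})=\sum_tC(a,t)\left[\frac{a_j-\alpha_jt_j}{1-\alpha_j}\,q(mz^t)+\frac{|t|-\alpha}{1-\alpha}\,q(mz^{t+e_j})\right].$$

By the recursion for $S_j$, the coefficient of $q(mz^t)$ on the right is $C(a+e_j,t)$. ∎

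Put $M=rH+2$. Let $\mathcal C$ be the set of samples in which every population shows at least $M$ distinct species. Deleting one species from such a sample leaves a class in $\mathcal S_H$. Replacing $z_a$ by $z^t$, where $C(a,t)\neq0$, leaves the sample in $\mathcal C$. So on $\mathcal C$ we may apply Lemma 6 to one species at a time:

$$q(z_{a_1}\cdots z_{a_k})=\sum_{t^{(1)},\dots,t^{(k)}}q(z^t)\prod_{i=1}^kC(a_i,t^{(i)}),\qquad t=\sum_it^{(i)}.$$

Only vectors $t\ge M$ contribute. For these, (16) gives

$$q(z^t)\ \propto\ \frac{(1-\alpha)^{|t|}}{\prod_{i=M}^{|t|-1}(\gamma+i)}\prod_j\frac{\prod_{i=M}^{t_j-1}(\theta_j+i\alpha_j)}{(1-\alpha_j)^{t_j}}.$$

The set $\{\mathbf n\ge M,\ M\le k<|\mathbf n|\}$ is connected by the steps $\pm u_\mu$. On this set, (20) gives

$$V(\mathbf n,k)\ \propto\ \frac{\prod_{i=M}^{k-1}(\gamma+i\alpha)}{(1-\alpha)^k}\prod_j\frac{(1-\alpha_j)^{n_j}}{\prod_{i=M}^{n_j-1}(\theta_j+i)}.$$

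In the product $p=Vq$, the powers of $1-\alpha$ and $1-\alpha_j$ cancel.

For partitions with at least $M$ blocks, let $\Phi^M$ denote (2) with both products over $i$ starting at $i=M$. It is positive for each of our parameter pairs. Expanding the numbers $S_j$ as sums over partitions, we obtain a constant $\kappa>0$ such that

$$p(m)=\kappa\sum_{\text{seatings}}\Phi^M_{\alpha,\gamma}(\pi_0)\prod_{j=1}^r\Phi^M_{\alpha_j,\theta_j}(\pi_j)\qquad\text{for }m\in\mathcal C\text{ of positive excess}.\tag{22}$$

### S7. The parameter range and the end of the proof

It remains to show that $\theta_j>-\alpha_j$ and $\gamma>-\alpha$, and to pass from $\mathcal C$ to all samples.

For $k\ge M$, let $\mathcal F_k$ be the set of partitions of $\{1,\dots,n\}$, over all $n>k$, that have $k$ blocks, one of which is $\{n\}$. We claim that, for $0\le\sigma<1$ and $\theta+M\sigma>0$,

$$\theta+\sigma\le0\quad\Longrightarrow\quad\sum_{\pi\in\mathcal F_k}\Phi^M_{\sigma,\theta}(\pi)=\infty.\tag{23}$$

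Indeed, $\mathcal F_k$ contains $\binom{n-1}{k-2}$ partitions of $\{1,\dots,n\}$ with $k-1$ singletons. Each has weight equal to a positive constant times $\Gamma(n-k+1-\sigma)/\Gamma(n+\theta)$. Their total is of order $n^{-1-\theta-\sigma}$, which proves (23).

*The lower level.* Fix $j$. For $\pi\in\mathcal F_M$, consider the event that the initial observations from population $j$ form $\pi$, while the first $M$ observations from each other population are singletons of the pooled sample.

These events are disjoint, because $\pi$ is the partition of population $j$ at the time its $M$th species appears. In (22), keep only the seating with one table per species. This bounds the probability of the event below by a fixed positive multiple of $\Phi^M_{\alpha_j,\theta_j}(\pi)$.

By (23), $\theta_j>-\alpha_j$. Hence $\Phi^M_{\alpha_j,\theta_j}$ is a positive constant times $\Phi_{\alpha_j,\theta_j}$.

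*The upper level.* Sample the populations in turn, stopping in each as soon as it has produced $M$ species not previously seen. The possible outcomes are disjoint events and lie in $\mathcal C$. In any seating, order the tables by population and then by first appearance.

Given $\pi_0\in\mathcal F_{rM}$, order its blocks by their least elements. Define $t_1,\dots,t_r$ by letting $t_1+\dots+t_j$ be the least element of block number $jM$. For each $j$, choose any $n_j$ and any partition $\pi_j$ of $\{1,\dots,n_j\}$ into $t_j$ blocks, one of which is $\{n_j\}$.

Then $(\pi_0,\pi_1,\dots,\pi_r)$ specifies an outcome of positive excess together with a seating, and distinct choices specify distinct pairs. The sum of $\Phi_{\alpha_j,\theta_j}(\pi_j)$ over the choices of $n_j$ and $\pi_j$ is the probability that block number $t_j$ eventually appears, which is one.

Summing (22) over the outcomes therefore shows that $\sum_{\pi_0\in\mathcal F_{rM}}\Phi^M_{\alpha,\gamma}(\pi_0)$ is finite. By (23), $\gamma>-\alpha$.

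*Conclusion.* The parameters now define a hierarchical Pitman–Yor process. Let $p^*$ be its partition probability function. By (4) and (22), there is a constant $\kappa'$ with $p=\kappa'p^*$ on the samples in $\mathcal C$ of positive excess.

Both models are discrete and satisfy A0). So, under either one, a sample of sizes $(N,\dots,N)$ is of this kind with probability tending to one. Hence $\kappa'=1$, and the total variation distance between the two laws of its partition tends to zero. Restricting to any fixed subsample gives $p=p^*$. This proves Theorem 1. ∎

### S8. Proof of Corollary 2

Part i) follows from (6).

For part ii), suppose first that all $\alpha_j$ vanish. Then (5) gives

$$\frac{g_j}{g_l}=\frac{\theta_j(\theta_l+n_l)}{\theta_l(\theta_j+n_j)}.$$

Conversely, for $j\ne l$ compare the samples $z_jz_{jl}$ and $z_{jj}z_l$, which have the same $(\mathbf n,k)$. In both, $t_l=1$. By (5), $g_j/g_l$ is a common positive constant times a weighted average of $\theta_j+\alpha_jt_j$ over the possible seatings.

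In the first sample $t_j=2$. In the second, both $t_j=1$ and $t_j=2$ have positive weight. So the two ratios are equal only if $\alpha_j=0$. ∎

## REFERENCES

[1] Bacallado, S., Battiston, M., Favaro, S. and Trippa, L. (2017). Sufficientness postulates for Gibbs-type priors and hierarchical generalizations. *Statist. Sci.*, **32**, 487–500.

[2] Bassetti, F., Casarin, R. and Rossini, L. (2020). Hierarchical species sampling models. *Bayesian Anal.*, **15**, 809–838.

[3] Beraha, M., Camerlenghi, F. and Ghilotti, L. (2025). Extended feature allocation models. *arXiv:2502.10257*.

[4] Camerlenghi, F. and Favaro, S. (2021). On Johnson's "sufficientness" postulates for features-sampling models. *arXiv:2111.02456*.

[5] Camerlenghi, F., Lijoi, A., Orbanz, P. and Prünster, I. (2019). Distribution theory for hierarchical processes. *Ann. Statist.*, **47**, 67–92.

[6] Colombi, A., Argiento, R., Camerlenghi, F. and Paci, L. (2023). Hierarchical mixture of finite mixtures. *arXiv:2310.20376*.

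[7] De Blasi, P., Favaro, S., Lijoi, A., Mena, R.H., Prünster, I. and Ruggiero, M. (2015). Are Gibbs-type priors the most natural generalization of the Dirichlet process? *IEEE Trans. Pattern Anal. Mach. Intell.*, **37**, 212–229.

[8] Franzolini, B., Lijoi, A., Prünster, I. and Rebaudo, G. (2025). Multivariate species sampling models. *arXiv:2503.24004*.

[9] Gnedin, A. and Pitman, J. (2006). Exchangeable Gibbs partitions and Stirling triangles. *J. Math. Sci.*, **138**, 5674–5685.

[10] Johnson, W.E. (1932). Probability: the deductive and inductive problems. *Mind*, **41**, 409–423.

[11] Lo, A.Y. (1991). A characterization of the Dirichlet process. *Statist. Probab. Lett.*, **12**, 185–187.

[12] Pitman, J. (2006). *Combinatorial Stochastic Processes.* Lecture Notes in Mathematics 1875, Springer.

[13] Regazzini, E. (1978). Intorno ad alcune questioni relative alla definizione del premio secondo la teoria della credibilità. *Giornale dell'Istituto Italiano degli Attuari*, **41**, 77–89.

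[14] Sariev, H. and Savov, M. (2023). Sufficientness postulates for measure-valued Pólya urn sequences. *arXiv:2308.08317*.

[15] Teh, Y.W. (2006). A hierarchical Bayesian language model based on Pitman–Yor processes. *Proceedings of COLING/ACL*, 985–992.

[16] Teh, Y.W. and Jordan, M.I. (2010). Hierarchical Bayesian nonparametric models with applications. In *Bayesian Nonparametrics*, Hjort, N.L., Holmes, C.C., Müller, P. and Walker, S.G., Eds. Cambridge University Press.

[17] Teh, Y.W., Jordan, M.I., Beal, M.J. and Blei, D.M. (2006). Hierarchical Dirichlet processes. *J. Amer. Statist. Assoc.*, **101**, 1566–1581.

[18] Zabell, S.L. (1982). W. E. Johnson's "sufficientness" postulate. *Ann. Statist.*, **10**, 1090–1099.

[19] Zabell, S.L. (1997). The continuum of inductive methods revisited. In *The Cosmos of Science*, Earman, J. and Norton, J.D., Eds. University of Pittsburgh Press.
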